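# Kernels and modifications for invariant random fields: A short route to additivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the main result of Ginsbourger, Durrande and Roustant on invariant random fields: a kernel criterion for invariance under combinations of composition operators, and the ensuing characterisation of fields with additive paths. Both follow from one equivalence, once the field is written as a linear image of its own kernel. The encoding of additivity by an operator, on which the earlier proofs rest, becomes unnecessary, and so does the assumption that the domain is a product.

## 1 Introduction

When a Random Field (RF) serves as a prior in Kriging, one wants to read the structure of its paths from its kernel. Let $Z=(Z_{\mathbf x})_{\mathbf x\in D}$ be a centered, square-integrable RF on $(\Omega,\mathcal F,\mathbb P)$, with kernel $k(\mathbf x,\mathbf x')=\mathbb E[Z_{\mathbf x}Z_{\mathbf x'}]$. No Gaussianity or regularity is assumed. A *modification* of $Z$ is a RF $A$ such that $\mathbb P(A_{\mathbf x}=Z_{\mathbf x})=1$ for each $\mathbf x$.

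Given maps $v_i:D\to D$ and reals $\alpha_i$ $(1\le i\le q)$, the operator $T(f)=\sum_i\alpha_i\,f\circ v_i$ is called a *combination of composition operators*, and $T(Z)_{\mathbf x}:=\sum_i\alpha_iZ_{v_i(\mathbf x)}$. When $D\subset\prod_{i=1}^dD_i$, a function on $D$ is *additive* if it has the form $\sum_if_i(x_i)$. Building on work on additive kernels [4] and on finite group actions [5], Ginsbourger, Durrande and Roustant proved the following two statements [6, Proposition 3 and Corollary 1].

**Proposition 1.** *$T(Z)$ is a modification of $Z$ **if and only if** $k$ is $T$-invariant, meaning that $T(k(\cdot,\mathbf x'))=k(\cdot,\mathbf x')$ for all $\mathbf x'\in D$.*

**Proposition 2.** *Let $D=\prod_{i=1}^dD_i$. Then $Z$ has a modification with additive paths **if and only if** there are functions $k_{ij}:D_i\times D_j\to\mathbb R$ such that*

$$\boxed{k(\mathbf x,\mathbf x')=\sum_{i=1}^d\sum_{j=1}^dk_{ij}(x_i,x'_j)}\tag{1}$$

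The positive definiteness of $k$, also mentioned in [6], is automatic for a covariance.

In [6], and again in [7], Proposition 2 is reached by constructing an operator $T$ whose fixed points are exactly the additive functions. For Proposition 1, the shortest argument known to us is the orthogonality argument of [7, Proposition 7], given there in a Gaussian, reproducing kernel Hilbert space setting. Later work treats operators defined by signed measures [8], differential constraints [9] and equivariance [10].

Can additivity pass from the kernel to the paths without first being turned into an invariance? Sections 2 and 3 show that it can, and contain complete proofs of both propositions. The gain lies in the passage to Proposition 2. For Proposition 1 taken alone, we only strip the argument of [7] of its setting, and claim no further simplification. Section 4 compares the two routes.

## 2 Invariances and covariances

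### 2.1 Recognising $Z_{\mathbf x}$ from its covariances

Random variables are treated as functions on $\Omega$, not as classes modulo null sets.

**Definition 1.** Let $V\subset\mathbb R^\Omega$ be the space of finite linear combinations of the $Z_{\mathbf x}$, and let $C:V\to\mathbb R^D$ be the linear map

$$C(U)(\mathbf x'):=\mathbb E[UZ_{\mathbf x'}].$$

Thus $C(Z_{\mathbf x})=k(\mathbf x,\cdot)$. This is Loève's correspondence [1], restricted to finite sums.

**Proposition 3.** *For all $U\in V$ and $\mathbf x\in D$,*

$$U=Z_{\mathbf x}\ \text{a.s.}\iff C(U)=k(\mathbf x,\cdot).\tag{2}$$

*Proof.* $\Rightarrow$ is clear. $\Leftarrow$: the variable $U-Z_{\mathbf x}$ is orthogonal to every $Z_{\mathbf x'}$ and is a linear combination of them. It is therefore orthogonal to itself: $\mathbb E[(U-Z_{\mathbf x})^2]=0$. ∎

### 2.2 The case of combinations of composition operators

*Proof of Proposition 1.* For each $\mathbf x$, take $U=T(Z)_{\mathbf x}$ in Eq. 2, and note that $C(U)(\mathbf x')=\sum_i\alpha_ik(v_i(\mathbf x),\mathbf x')=T(k(\cdot,\mathbf x'))(\mathbf x)$. ∎

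*Remark 1.* Conversely, Eq. 2 for $U=\sum_i\alpha_iZ_{\mathbf y_i}$ is Proposition 1 for the operator $T(f)=f+\sum_i\alpha_if(\mathbf y_i)-f(\mathbf x)$. So every proof of Proposition 1 also establishes Proposition 3.

## 3 Kernels of fields with additive paths

We use one fact of linear algebra: a linear map defined on a subspace extends linearly to the whole space, by completing a basis.

### 3.1 The field as a linear image of its kernel

**Proposition 4.** *There is a linear map $S:\mathbb R^D\to V$ such that $A_{\mathbf x}:=S(k(\mathbf x,\cdot))$ is a modification of $Z$.*

*Proof.* Send each vector of a basis of $C(V)$ to one of its preimages under $C$, and extend to a linear map $S$ on $\mathbb R^D$. Then $C\circ S$ is the identity on $C(V)$, so $C(A_{\mathbf x})=k(\mathbf x,\cdot)$ and Eq. 2 applies. ∎

*Remark 2.* If $D$ is finite and the covariance matrix $K$ is invertible, then $A_{\mathbf x}=k(\mathbf x,\cdot)K^{-1}Z$. One may thus think of $A$ as the Kriging mean when the design is the whole domain. That Kriging means on finite designs inherit the structure of the kernel is known [4], [7, Proposition 8]. Using an algebraic basis to obtain linear versions of a process is also classical, notably for the isonormal process (see [3]). Proposition 4 combines these two ideas.

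### 3.2 Additivity by linearity

*Proof of Proposition 2.* $\Leftarrow$: applying $S$ to Eq. 1, seen as a function of $\mathbf x'$, gives

$$A_{\mathbf x}=\sum_{i=1}^dS\Big(\mathbf x'\mapsto\sum_{j=1}^dk_{ij}(x_i,x'_j)\Big)$$

everywhere on $\Omega$. The $i$th term depends on $\mathbf x$ only through $x_i$, so every path of $A$ is additive.

$\Rightarrow$: decompose an additive modification path by path as $B_{\mathbf x}=\sum_iB^i_{x_i}$, with $B^i_{x_i}\in\mathbb R^\Omega$. These terms need not be measurable, so extend $\mathbb E$ from the integrable variables to a linear form $\widetilde{\mathbb E}$ on $\mathbb R^\Omega$. Since $B_{\mathbf x}B_{\mathbf x'}$ is integrable,

$$k(\mathbf x,\mathbf x')=\widetilde{\mathbb E}[B_{\mathbf x}B_{\mathbf x'}]=\sum_{i=1}^d\sum_{j=1}^d\widetilde{\mathbb E}\big[B^i_{x_i}B^j_{x'_j}\big],$$

which is Eq. 1. ∎

Both propositions are now proved, and the rest of the paper is commentary.

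*Remark 3.* The components obtained in $\Leftarrow$ lie in $V$, so they are centered, square-integrable random variables. Hence, whenever Eq. 1 holds, the $k_{ij}$ can be chosen to be true cross-covariances, as in [6].

*Example 1 (Group actions and other invariances).* Let any group act on $D$. If $k(g.\mathbf x,\cdot)=k(\mathbf x,\cdot)$ for all $g$ and $\mathbf x$, applying $S$ gives $A_{g.\mathbf x}=A_{\mathbf x}$ everywhere. Conversely, an invariant modification forces $Z_{g.\mathbf x}=Z_{\mathbf x}$ a.s., and so $k(g.\mathbf x,\cdot)=k(\mathbf x,\cdot)$. This recovers the result of [5], without finiteness of the group. In the same way, every path of $A$ is fixed by all the combinations $T$ for which $k$ is $T$-invariant.

## 4 On comparing the two routes: Product domains and beyond

After Proposition 1, the proof of Proposition 2 in [6, 7] has three stages:

1. Fix $\mathbf a\in D$ and introduce the operator
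$$T(f)(\mathbf x)=\sum_{i=1}^df(a_1,\dots,a_{i-1},x_i,a_{i+1},\dots,a_d)-(d-1)f(\mathbf a).$$
2. Prove, through a cancellation in a double sum, that $f$ is additive if and only if $T(f)=f$.
3. Apply this equivalence to the kernel sections and to the paths, sharing the constant term among the $d$ components.

The proof above has no base point, no auxiliary operator and no cancellation. Each implication applies one linear map to one sum. It also never uses that $D$ is a product, which gives the following.

**Corollary 1.** *Proposition 2 holds for every subset $D$ of a product $\prod_{i=1}^dD_i$ of arbitrary sets.*

In this generality, stages 1 and 2 can be impossible, so the new proof does not contain them in disguise. The example below uses closed axis-parallel polygons, a device that goes back at least to [2].

**Proposition 5.** *There is a set $D\subset\mathbb R^2$ on which no combination of composition operators has exactly the additive functions as its fixed points.*

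*Proof.* For each $m\ge2$, take distinct reals $t_1,\dots,t_m$, using disjoint sets for different $m$. Let $\Gamma_m$ be the cycle of $2m$ points

$$(t_1,t_1),(t_1,t_2),(t_2,t_2),\dots,(t_m,t_m),(t_m,t_1),$$

and let $D=\bigcup_m\Gamma_m$. Two consecutive points of a cycle lie on an axis-parallel line that contains no other point of $D$.

Suppose that $T$ has $q$ terms and fixes all additive functions, and take $2m>q+1$. For a given $\mathbf x\in D$, write $f(\mathbf x)-T(f)(\mathbf x)=\sum_{\mathbf y}c_{\mathbf y}f(\mathbf y)$, with at most $q+1$ nonzero coefficients. Indicators of axis-parallel lines are additive, so consecutive points of $\Gamma_m$ carry opposite coefficients. One of these $2m$ coefficients vanishes, hence all do.

As $\mathbf x$ is arbitrary, $T$ fixes the indicator of any single point of $\Gamma_m$. That indicator is not additive, because the alternating sum of an additive function around $\Gamma_m$ is zero. ∎

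## 5 Concluding remarks and perspectives

Up to a modification, a centered square-integrable RF is a linear image of its kernel. This one fact carries additivity, group invariance and $T$-invariance from the kernel to all the paths.

The shorter proof has a price. The maps $S$ and $\widetilde{\mathbb E}$ come from algebraic bases, and so in general from the axiom of choice. Each $A_{\mathbf x}$ is a finite combination of values of $Z$, but we assert no continuity or joint measurability of $A$. Propositions 1 and 2 require neither. On a product domain, the base point construction of [6] remains the one to use when an explicit modification is wanted. It would be interesting to know on which other domains a continuous field with a kernel of the form (1) admits continuous additive components.
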